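# A Maximal Gap between Rank and Nuclear Norm for Link Prediction with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction is often solved by minimizing a convex loss plus the nuclear norm, which serves as a substitute for the rank. We show that this substitution can fail completely, even for a dense graph without noise and a loss averaged uniformly over all pairs.

For every fixed density $\pi=2^{-s}$ and all large $n$, we construct an $n$-vertex graph whose links are the positive entries of a matrix of rank
$$\exp\big(O(\sqrt{\log n}\,(\log\log n)^{5/2})\big)=n^{o(1)}.$$
Fix any nonnegative convex loss that has a best constant predictor. On this graph, no matrix of nuclear norm $o(n^{3/2})$ improves on that constant by more than $o(1)$. The scale $n^{3/2}$ is the largest possible, since it suffices to fit every graph.

As a consequence, the regularized hinge-loss estimator needs a constant fraction of all entries to improve on the constant predictor's hinge loss by a fixed amount, for every choice of its parameters. For $\pi\le 1/4$, the logistic estimator predicts almost no links when its penalty tends to zero but dominates the sampling noise. In contrast, a rank-constrained estimator, which need not be efficient, recovers almost the whole graph from $n^{1+o(1)}$ random entries.

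## 1 Introduction

Many learning problems assume that an unknown matrix has low rank, and enforce this assumption through the nuclear norm $\|\cdot\|_*$. Link prediction is a standard example. Given the entries of an adjacency matrix $Y\in\{0,1\}^{n\times n}$ on a set $\Omega$, one solves

$$\min_{A\in\mathbb R^{n\times n}}\ \sum_{(i,j)\in\Omega}\big[1-(2Y_{ij}-1)A_{ij}\big]_+ +\gamma\|A\|_1+\lambda\|A\|_* , \tag{1}$$

where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm [Srebro et al., 2005b; Richard et al., 2012]. Xiao et al. [2017] gave an SVD-free method for such non-smooth objectives, and the fully observed case of (1) is one of their two applications.

We ask whether solving the convex problem achieves its purpose. *If a graph is exactly explained by a matrix of rank $k$, is it approximately explained by a matrix of nuclear norm $n\cdot\mathrm{poly}(k)$?*

There are reasons to expect so. A rank-$k$ matrix with bounded entries has nuclear norm $O(n\sqrt k)$. Without any bound on the entries, its sign pattern still has a singular value of at least $n/k$ [Forster, 2002]. Moreover, the known separations between rank and matrix norms require every entry to be fitted, or weight the entries adversarially. A learner with a uniformly averaged loss may give up on a small set of difficult entries.

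We prove that the answer is no. There are graphs with $k=n^{o(1)}$ on which any fixed improvement over a constant predictor requires nuclear norm $\Omega(n^{3/2})$. Every sign matrix has nuclear norm at most $n^{3/2}$, so this is the cost of memorizing the graph.

**Applications.** The construction has three consequences.

- **Sparse and low-rank link prediction.** If $|\Omega|=o(n^2)$, then for all $\lambda>0$ and $\gamma\ge0$, the average hinge loss of the solution of (1) is at least that of the best constant, up to $o(1)$.
- **One-bit matrix completion.** For density $\pi\le1/4$ and a penalty that vanishes but dominates the sampling noise, the logistic estimator labels almost every pair a non-link. This holds even if all entries are observed.
- **Other spectral regularizers.** If a convex, orthogonally invariant set contains a matrix that beats the constant by a fixed amount, it also contains a constant multiple of almost every sign matrix.

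These results concern convex spectral relaxations. They are not hardness results for general algorithms.

## 2 Related Work

We review nuclear norm regularization, and then the results from communication complexity on which our construction builds.

### 2.1 Nuclear-norm Regularized Problems

Non-smooth problems with a nuclear norm penalty or constraint can be solved using only leading singular vectors [Xiao et al., 2017; Thekumparampil et al., 2020]. Our bounds concern the optimal solutions, so they do not depend on the solver.

Statistical guarantees assume that a good predictor has small norm [Srebro and Shraibman, 2005], or deduce this from low rank and bounded entries [Davenport et al., 2014]. For rank-constrained classification, no bound on the entries is needed [Srebro et al., 2005a]. Long and Servedio [2010] showed that label noise can defeat convex losses. Our graph has no noise with respect to its low-rank model.

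### 2.2 Rank versus Matrix Norms

The *sign-rank* of $Y$ is the smallest rank of a matrix $L$ with $(2Y_{ij}-1)L_{ij}>0$ for all $i,j$.

Srebro and Shraibman [2005] separated sign-rank from the nuclear norm needed to fit *all* entries with unit margin. Buhrman et al. [2007], Sherstov [2008] and Hatami et al. [2020] gave strong separations of sign-rank from margin complexity, the last with sign-rank three. Saul et al. [2026] exhibit a rank-three model with a large nuclear norm in a related completion problem.

These results do not address a constant average loss. Indeed, when the sign-rank is bounded, any fixed average hinge loss is attained with nuclear norm $O(n)$, as we recall in Section 3.2.

We use two known ideas. The first is that parity can be interpolated at low degree on the typical values of an inner product, as in the non-rigidity results of Alman and Williams [2017]. The second is the ODD-MAX-BIT decision list of Beigel [1994]. Thaler [2016] constructed dual witnesses for its compositions, in which each level corrects the errors of the previous one.

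The additional difficulty here is that the witness must have *almost uniform weights*. We obtain this by making the correcting levels rarely active, and by using a cutoff that suppresses atypical inner products while preserving a spectral bound.

## 3 Main Results

We write $\|\cdot\|_2$ for the spectral norm, $\circ$ for the entrywise product, and
$$\|M\|_{\infty\to1}=\max_{u,v\in[-1,1]^n}u^\top Mv .$$
Throughout, $s\ge1$ is a fixed integer, $\pi=2^{-s}$, and $n$ is large enough in terms of $s$. The positive constants $c,C$ depend only on $s$ and the loss, and may change from line to line. Graphs are undirected and may have loops.

### 3.1 The Graph

---
**Algorithm 1** Construction of the graph

1. Set $t=4\lceil\log_2 n\rceil$, $h=\lceil\sqrt{t\ln t}\,\rceil$ and $r=\lceil2\log_2t\rceil$. Set $r_1=s$ and $r_2=\dots=r_t=r$.
2. A *label* $x$ consists of $t$ groups. Group $m$ consists of blocks $x^{m,1},\dots,x^{m,r_m}\in\{0,1\}^t$. Draw independent uniform labels $x_1,\dots,x_n$.
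3. With inner products taken over the integers, define
$$p(w)=\prod_{a\text{ even},\ |a-t/4|\le4h}(w-a)^2,\qquad R_m(x,x')=\prod_{b=1}^{r_m}p\big(\langle x^{m,b},x'^{\,m,b}\rangle\big).$$
4. Let $J(x,x')$ be the largest $m$ with $R_m(x,x')>0$, or $0$ if there is none.
5. **Output:** $Y_{ij}=1$ if $J(x_i,x_j)$ is odd, and $Y_{ij}=0$ otherwise.

---

Group 1 determines almost all entries. The other groups are rarely active. Their role is to make it expensive for a matrix of small norm to imitate group 1.

**Theorem 1.** *The output $Y$ has sign-rank at most*
$$k_n=\exp\big(C\sqrt{\log n}\,(\log\log n)^{5/2}\big).$$
*With probability at least $1/3$, there is $\rho\in[0,1]^{n\times n}$ such that*
$$\frac1{n^2}\sum_{ij}(1-\rho_{ij})\le\frac3{\log_2n},\qquad \|\rho\circ(Y-\pi)\|_{\infty\to1}\le111\,n^{3/2}. \tag{2}$$

Here $\pi$ is subtracted from each entry. After a vanishing amount of weight is removed, $Y$ is therefore as evenly distributed as a random graph, up to a constant factor.

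From now on we fix a graph satisfying (2). Taking $u=v=\mathbf 1$ shows that its density is $\pi+O(1/\log n)$.

### 3.2 The Lower Bound for Convex Losses

Let $\ell_0,\ell_1:\mathbb R\to[0,\infty)$ be convex losses for non-links and links, and set
$$F(A)=\frac1{n^2}\sum_{ij}\ell_{Y_{ij}}(A_{ij}).$$
Assume that $\pi\ell_1+(1-\pi)\ell_0$ attains its minimum $\ell_*$ at a point $z_*$, the best constant predictor. Choose subgradients $g_y\in\partial\ell_y(z_*)$ with $\pi g_1+(1-\pi)g_0=0$, and define
$$D_y(z)=\ell_y(z)-\ell_y(z_*)-g_y(z-z_*),\qquad D(z)=\min\{1,D_0(z),D_1(z)\}.$$
By convexity, $D\ge0$.

**Theorem 2.** *For every $A\in\mathbb R^{n\times n}$, with $\beta=\|A\|_*/n^{3/2}$,*
$$F(A)\ \ge\ \ell_*+\frac1{n^2}\sum_{ij}D(A_{ij})-C\Big(\sqrt\beta+\frac1{\log n}\Big).$$

The hinge loss has $\ell_*=2\pi$. Reducing it to $\pi$ therefore requires
$$\frac{\|A\|_*}{n}\ \ge\ c\sqrt n\ \ge\ k^{\,c\log k/(\log\log k)^5},\qquad k=k_n .$$
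This rules out any bound polynomial in the rank.

The sign-rank must grow with $n$ in any such example. The rows of a matrix of sign-rank $k$ have VC dimension at most $k$. Hence there are $(C/\epsilon)^k$ representatives such that every row is within normalized Hamming distance $\epsilon$ of one of them [Haussler, 1995]. Replacing each row of $2Y-1$ by its representative gives hinge loss at most $2\epsilon$ and nuclear norm at most $n(C/\epsilon)^{k/2}$. So the conclusion of Theorem 2 requires $k=\Omega(\log n)$.

The obstruction extends to every convex constraint on the singular values.

**Corollary 1.** *Fix $\epsilon>0$, and let $n$ be large enough in terms of $\epsilon$ and the loss. Let $\mathcal K\subseteq\mathbb R^{n\times n}$ be convex and invariant under left and right multiplication by orthogonal matrices. If some $A\in\mathcal K$ has $F(A)\le\ell_*-\epsilon$, then $\mathcal K$ contains every matrix of spectral norm at most $c\epsilon^2\sqrt n$.*

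A uniformly random sign matrix has spectral norm at most $3\sqrt n$ with probability $1-o(1)$. Such a set $\mathcal K$ therefore contains pure noise at a constant scale.

### 3.3 Regularized Estimators

We first consider problem (1).

**Theorem 3.** *Let $\Omega$ be any set of entries, $\lambda>0$ and $\gamma\ge0$. Every solution $\hat A$ of (1) has average hinge loss*
$$F(\hat A)\ \ge\ 2\pi-C\min\Big\{\Big(\frac{|\Omega|}{n^2}\Big)^{1/4},\ \Big(\frac{\sqrt n}{\lambda}\Big)^{1/2}\Big\}-\frac C{\log n}.$$

The second term of the minimum covers full observation with $\lambda\gg\sqrt n$. This range is sharp. Under full observation with $\gamma=0$ and $\lambda\ll\sqrt n$, comparison with $2Y-1$ shows that (1) fits every graph with loss $o(1)$.

Theorem 3 bounds the loss of the scores $\hat A_{ij}$, and makes no claim about their signs. For the logistic loss $\ell_y(z)=\ln(1+e^{-(2y-1)z})$, strict convexity lets us control the signs too.

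Include each ordered pair in $\Omega$ independently with probability $q$, and let
$$\hat A\in\arg\min_A\ \hat F(A)+\frac\lambda n\|A\|_*,\qquad \hat F(A)=\frac1{qn^2}\sum_{(i,j)\in\Omega}\ell_{Y_{ij}}(A_{ij}). \tag{3}$$
In this normalization, the sampling noise has level $1/\sqrt{qn}$. Let $\mathrm{pos}(A)$ be the fraction of entries with $A_{ij}\ge0$, that is, the fraction of predicted links.

**Theorem 4.** *Let $s\ge2$ and $(\ln n)/n\le q\le1$, and use the logistic loss in (3).*

*(a) For every $\lambda>0$,*
$$\mathbb E\,\mathrm{pos}(\hat A)\le C\Big(\lambda+(\lambda\sqrt{qn})^{-1/2}+\frac1{\log n}\Big).$$

*(b) For every $\lambda\in(0,1)$, with probability at least $1-1/n$,*
$$F(\hat A)\ge\ell_*+c\,\mathrm{pos}(\hat A)-C\Big(\big(q\ln^2(1/\lambda)\big)^{1/4}+\frac1{\log n}\Big).$$

By (a), the estimator misses almost all links whenever $1/\sqrt{qn}\ll\lambda\ll1$. Part (b) also covers smaller penalties, provided $q\ln^2(1/\lambda)\to0$. In that range, predicting a constant fraction of links makes the loss worse than that of the constant predictor.

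For comparison, matrices of rank at most $k$ have at most $\exp(Ckn\log n)$ sign patterns [Srebro et al., 2005a]. A pattern with more than $\epsilon n^2$ errors agrees with the sample with probability at most $e^{-q\epsilon n^2}$. By a union bound, if $qn^2\ge Ck_nn\log n/\epsilon$, then with high probability every matrix of rank at most $k_n$ that has the correct signs on $\Omega$ has classification error at most $\epsilon$. Thus $n^{1+o(1)}$ observations suffice under the rank constraint.

## 4 Analysis

We use three standard results. The $\varepsilon_i$ are independent uniform signs.

**Symmetrization and contraction** [Ledoux and Talagrand, 1991]. For independent $\xi_i$, a function class $\mathcal F$, and 1-Lipschitz $\psi_i$ with $\psi_i(0)=0$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\big(\psi_i(f(\xi_i))-\mathbb E\psi_i(f(\xi_i))\big)\Big|\le4\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\varepsilon_if(\xi_i)\Big|. \tag{4}$$

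**Grothendieck's inequality** [Krivine, 1979]. For any matrix $M$ and vectors $u_i,v_j$,
$$\Big|\sum_{ij}M_{ij}\langle u_i,v_j\rangle\Big|\le2\|M\|_{\infty\to1}\max_i\|u_i\|\max_j\|v_j\|. \tag{5}$$

**Seginer's theorem** [Seginer, 2000]. For a matrix with i.i.d. mean-zero entries, the expected spectral norm is at most a universal constant times the expected largest Euclidean norm of a row or column.

### 4.1 Proof of Theorem 1

A *kernel* is a function $f:X\times X\to\mathbb R$ on a finite set, viewed as a matrix. We write $\|f\|=\|f\|_2/|X|$ for its operator norm under the uniform measure. Two facts are used repeatedly:

- $\|f\|\le\max|f|$.
- A product of kernels that depend on disjoint coordinates is a tensor product, so their norms multiply and their ranks multiply.

**Part I: the rank.** The polynomial $p$ has degree at most $d=8h+2$. For $x,x'\in\{0,1\}^t$, the kernel $p(\langle x,x'\rangle)$ is a linear combination of the rank-one kernels $\prod_{a\in S}x_ax'_a$ with $|S|\le d$. There are at most $(t+1)^d$ of these. Since $s\le r$ for large $n$, each $R_m$ has rank at most $(t+1)^{dr}$.

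The $R_m$ take nonnegative integer values. Let $K\ge1$ bound all of them, and set
$$L=-1+\sum_{m=1}^t(-1)^{m+1}(K+2)^mR_m .$$
If $J=0$, then $L=-1$. If $J\ge1$, the term $m=J$ determines the sign, because $K\sum_{m=0}^{J-1}(K+2)^m<(K+2)^J$. Thus $L>0$ when $J$ is odd and $L<0$ when $J$ is even. Finally,
$$\operatorname{rank}L\le1+t(t+1)^{dr}=\exp\big(O(\sqrt t\,\log^{5/2}t)\big),$$
which gives the bound $k_n$.

**Part II: a cutoff for one block.** For $x,x'\in\{0,1\}^t$, put $w=\langle x,x'\rangle$ and $\chi=(-1)^w$. Call the pair *typical* if $|w-t/4|\le4h$. Then $p(w)=0$ exactly when the pair is typical and $w$ is even. Set $\eta=2t^{-4}$.

**Lemma 1.** *A uniform pair is atypical with probability at most $\eta$. Moreover, there is a kernel $\phi$ with values in $[0,1]$ such that*

1. *$\mathbb E\phi\ge1-\eta$;*
2. *$\phi\le\eta$ on every atypical pair;*
3. *$\|\chi\phi\|\le2^{-t/4}\le1/n$.*

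*Proof.* For a uniform pair, $w$ is binomial with parameters $t$ and $1/4$. Hoeffding's inequality bounds the probability of an atypical pair by $2e^{-32h^2/t}\le\eta$.

Let $S$ be a uniform subset of $\{1,\dots,t\}$ of size $t/2$. Put $w_S=\sum_{a\in S}x_ax'_a$ and
$$\phi(x,x')=\Pr_S\big[\,|w_S-t/8|\le h\,\big].$$

For fixed $S$ and a uniform pair, $\Pr[|w_S-t/8|>h]\le2e^{-4h^2/t}\le\eta$. This proves item 1.

For a fixed atypical pair, $|w/2-t/8|>2h$. Hence $|w_S-t/8|\le h$ implies $|w_S-w/2|>h$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2e^{-4h^2/t}\le\eta$ over $S$. This proves item 2.

For fixed $S$, the kernel $\chi\cdot\mathbf 1[|w_S-t/8|\le h]$ is a tensor product of two kernels. One depends on the coordinates in $S$ and is bounded by 1. The other is the Walsh–Hadamard kernel on the remaining $t/2$ coordinates, whose norm is $2^{-t/4}$. Averaging over $S$ proves item 3. ∎

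**Part III: passing errors to the next group.** We now regard $Y$ as the kernel $\mathbf 1[J\text{ is odd}]$ on pairs of labels.

**Lemma 2.** *There is a kernel $\rho$ with values in $[0,1]$ such that $\mathbb E(1-\rho)\le2/t$ and $G=\rho\cdot(Y-\pi)$ satisfies $\|G\|\le n^{-1/2}$.*

*Proof.* For group $m$, let

- $\phi_m$ be the product of $\phi$ over its blocks;
- $O_m$ be the indicator that all its blocks have odd inner product;
- $E_m=\mathbf 1[R_m>0]$.

Note that $O_m\le E_m$. Define the nonnegative kernels
$$P_m=\phi_m(1-E_m),\qquad Q_m=(2^{r_m}-1)\phi_mO_m,\qquad T_m=\phi_m(E_m-O_m).$$
If $E_m=1$ and $O_m=0$, some block has an even inner product and is atypical. Therefore
$$P_m\le1,\qquad Q_m\le2^r\le2t^2,\qquad T_m\le\eta. \tag{6}$$

Let $\chi_b$ be the parity kernel of block $b$ in group $m$. Then
$$\Delta_m:=Q_m-P_m-T_m=\phi_m(2^{r_m}O_m-1)=\phi_m\Big(\prod_{b=1}^{r_m}(1-\chi_b)-1\Big).$$
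The right side expands into fewer than $2^r$ tensor products. Each has at least one factor $\chi\phi$, and its other factors are bounded by 1. Lemma 1 gives
$$\|\Delta_m\|\le2t^2/n. \tag{7}$$

Define $W_0=P_1\cdots P_t$ and, for $1\le m\le t$,
$$W_m=T_1\cdots T_{m-1}\,Q_m\,P_{m+1}\cdots P_t .$$
Set
$$G=\pi\sum_{m=0}^t(-1)^{m+1}W_m,\qquad\rho=\frac{G}{Y-\pi}.$$

*The range of $\rho$.* The kernel $W_m$ is nonnegative and vanishes unless $J=m$. On that set, $Y-\pi$ has sign $(-1)^{m+1}$. Hence $\rho\ge0$. For the upper bound there are three cases.

- If $J=0$, then $\rho=W_0\le1$.
- If $J=1$, then $\pi(2^s-1)=1-\pi$ gives $\rho=\phi_1O_1P_2\cdots P_t\le1$.
- If $J\ge2$, then $|Y-\pi|\ge\pi$ and (6) give $\rho\le W_J\le2t^2\eta\le1$.

*The mean of $\rho$.* Suppose that all blocks are typical and that $O_m=0$ for every $m\ge2$. Then $E_m=O_m$ for all $m$, so $J\in\{0,1\}$. In both cases, $\rho$ equals the product of $\phi$ over all blocks.

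There are at most $tr$ blocks. Each inner product is odd with probability $(1-2^{-t})/2$, so $\Pr[O_m=1]\le2^{-r}\le t^{-2}$ for $m\ge2$. A union bound and item 1 of Lemma 1 give
$$\mathbb E(1-\rho)\le tr\eta+t\cdot t^{-2}+tr\eta\le2/t .$$

*The norm of $G$.* Put
$$V_m=T_1\cdots T_m\,P_{m+1}\cdots P_t,\qquad N_m=T_1\cdots T_{m-1}\,\Delta_m\,P_{m+1}\cdots P_t .$$
Then $W_0=V_0$, and $W_m=V_{m-1}+V_m+N_m$ for $m\ge1$. The alternating sum telescopes:
$$G/\pi=(-1)^{t+1}V_t+\sum_{m=1}^t(-1)^{m+1}N_m .$$
Different groups use disjoint coordinates, so (6) and (7) yield
$$\|G\|\le\eta^t+2t^3/n\le n^{-1/2}. \qquad∎$$

**Part IV: sampling the vertices.**

**Lemma 3.** *Let $G$ be a kernel with $|G|\le1$ and $\|G\|\le n^{-1/2}$. For independent uniform $x_1,\dots,x_n$, the matrix $M_{ij}=G(x_i,x_j)$ satisfies $\mathbb E\|M\|_{\infty\to1}\le37n^{3/2}$.*

*Proof.* Fix $I\subseteq\{1,\dots,n\}$, and let $M^I$ equal $M$ on $I\times I^c$ and zero elsewhere. For $v\in[-1,1]^{I^c}$, put $f_v(x)=\sum_{j\notin I}v_jG(x,x_j)$. Then
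$$\|M^I\|_{\infty\to1}=\sup_v\sum_{i\in I}|f_v(x_i)| .$$
Condition on the labels outside $I$ and apply (4) with $\psi_i=|\cdot|$. Since
$$\mathbb E\sup_v\Big|\sum_{i\in I}\varepsilon_if_v(x_i)\Big|=\sum_{j\notin I}\mathbb E\Big|\sum_{i\in I}\varepsilon_iG(x_i,x_j)\Big|\le n^{3/2},$$
we obtain
$$\mathbb E\|M^I\|_{\infty\to1}\le n\,\mathbb E\sup_v\mathbb E_x|f_v(x)|+4n^{3/2}. \tag{8}$$

For $u:X\to[-1,1]$, put $H_u(x')=\mathbb E_x[u(x)G(x,x')]$. Exchanging the suprema over $u$ and $v$ gives
$$\sup_v\mathbb E_x|f_v(x)|=\sup_u\sum_{j\notin I}|H_u(x_j)| .$$
We have $\mathbb E_{x'}|H_u(x')|\le\|G\|$, and
$$\mathbb E\sup_u\Big|\sum_{j\notin I}\varepsilon_jH_u(x_j)\Big|=\mathbb E\,\mathbb E_x\Big|\sum_{j\notin I}\varepsilon_jG(x,x_j)\Big|\le\sqrt n .$$
A second use of (4) bounds the expected supremum in (8) by $n\|G\|+4\sqrt n\le5\sqrt n$. Thus $\mathbb E\|M^I\|_{\infty\to1}\le9n^{3/2}$.

The off-diagonal part of $M$ is four times the average of $M^I$ over all subsets $I$. The diagonal contributes at most $n$. ∎

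Apply Lemma 3 to the kernel from Lemma 2, and put $\rho_{ij}=\rho(x_i,x_j)$. Then $M=\rho\circ(Y-\pi)$, and
$$\mathbb E\sum_{ij}(1-\rho_{ij})\le n+2n^2/t\le3n^2/t .$$
By Markov's inequality, with probability at least $1/3$ we have both $\|M\|_{\infty\to1}\le111n^{3/2}$ and $\sum_{ij}(1-\rho_{ij})\le9n^2/t$. Since $t\ge4\log_2n$, this proves (2). ∎

### 4.2 Proof of Theorem 2 and Corollary 1

If $\beta>1$, Theorem 2 holds with $C\ge\ell_*+1$, because $F\ge0$ and $D\le1$. By continuity, we may assume $0<\beta\le1$. Put $\delta=\sqrt\beta$.

Using the SVD, write $A_{ij}=\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=\|A\|_*$. Call row $i$ *heavy* if
$$\|u_i\|^2>\frac{\|A\|_*}{\delta n}=\delta\sqrt n,$$
and define heavy columns in the same way. At most $\delta n$ rows and $\delta n$ columns are heavy.

Let $\rho'$ be $\rho$ with the heavy rows and columns set to zero. By (2),
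$$\sum_{ij}(1-\rho'_{ij})\le\Big(2\delta+\frac3{\log_2n}\Big)n^2,\qquad\Big|\sum_{ij}\rho'_{ij}(Y_{ij}-\pi)\Big|\le111n^{3/2}. \tag{9}$$
Applying (5) with the heavy vectors replaced by zero gives
$$\Big|\sum_{ij}\rho'_{ij}(Y_{ij}-\pi)A_{ij}\Big|\le222\,\delta n^2. \tag{10}$$

Let $g=g_1-g_0$, so that $g_y=g\,(y-\pi)$ for $y\in\{0,1\}$. With $b=\ell_1(z_*)-\ell_0(z_*)-gz_*$, we have the identity
$$\ell_y(z)=\ell_*+D_y(z)+(y-\pi)(gz+b).$$
Since $\ell_y\ge0$ and $D\le\min\{1,D_y\}$, every $\theta\in[0,1]$ satisfies
$$\ell_y(z)\ge\theta\ell_y(z)\ge\ell_*+D(z)-(1-\theta)(\ell_*+1)+\theta(y-\pi)(gz+b).$$
Take $(y,z,\theta)=(Y_{ij},A_{ij},\rho'_{ij})$, average over $i,j$, and use (9) and (10). This proves Theorem 2. ∎

For Corollary 1, Theorem 2 gives $\|A\|_*/n\ge c\epsilon^2\sqrt n$ once $n$ is large. By invariance, $\mathcal K$ contains the diagonal matrix of singular values of $A$, in every order. Averaging these matrices shows that $\mathcal K$ contains $(\|A\|_*/n)I$, and hence the same multiple of every orthogonal matrix. The claim follows because the convex hull of the orthogonal matrices is the unit ball of the spectral norm. ∎

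### 4.3 Proof of Theorem 3

The first two terms of (1) are minimized entrywise by the following matrix $Z$. If $\gamma\le1$, then $Z_{ij}=2Y_{ij}-1$ on $\Omega$ and $Z_{ij}=0$ elsewhere. If $\gamma>1$, then $Z=0$. Optimality of $\hat A$ therefore implies
$$\|\hat A\|_*\le\|Z\|_*\le\sqrt n\,\|Z\|_F\le\sqrt{n|\Omega|}.$$
Comparison with the zero matrix also gives $\lambda\|\hat A\|_*\le n^2$. Hence
$$\beta\le\min\big\{(|\Omega|/n^2)^{1/2},\ \sqrt n/\lambda\big\}.$$
Apply Theorem 2 to the hinge loss, with $z_*=-1$ and $\ell_*=2\pi$. ∎

### 4.4 Proof of Theorem 4

For the logistic loss, $z_*=\ln\frac\pi{1-\pi}<0$. The functions $D_0$ and $D_1$ coincide, are strictly convex, and have their minimum at $z_*$. Thus $D(z)\ge D(0)>0$ for all $z\ge0$, and Theorem 2 gives
$$F(A)\ge\ell_*+c\,\mathrm{pos}(A)-C\big(\sqrt\beta+1/\log n\big). \tag{11}$$
Let $\mathcal E$ be the event $|\Omega|\le2qn^2$. By Chebyshev's inequality, $\Pr[\mathcal E]\ge1-1/n$.

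**Part (a).** Put $\kappa=\lambda\sqrt{qn}$. We may assume $\kappa\ge1$ and $\lambda|z_*|\le2$, since otherwise the bound is trivial. Define
$$\mathcal B=\{A:\|A\|_*\le2n/\lambda\},\qquad\Gamma=\sup_{A\in\mathcal B}|\hat F(A)-F(A)| .$$

Let $\omega_{ij}$ be the indicator of $(i,j)\in\Omega$. Since $qn\ge\ln n$, Seginer's theorem and a Chernoff bound give $\mathbb E\|(\varepsilon_{ij}\omega_{ij})\|_2\le C\sqrt{qn}$.

Apply (4) to the values $\omega_{ij}A_{ij}$ and the functions $\ell_{Y_{ij}}-\ln2$. By the duality of the nuclear and spectral norms,
$$\mathbb E\Gamma\le\frac4{qn^2}\cdot\frac{2n}\lambda\cdot C\sqrt{qn}+\ln2\cdot\mathbb E\Big|\frac{|\Omega|}{qn^2}-1\Big|\le\frac C\kappa+\frac1{\sqrt n}.$$

On $\mathcal E$, comparison with the zero matrix shows that $\hat A\in\mathcal B$. In particular, $\beta\le2/(\lambda\sqrt n)\le2/\kappa$.

The constant matrix $A_*=z_*\mathbf 1\mathbf 1^\top$ also lies in $\mathcal B$. Because $Y$ has density $\pi+O(1/\log n)$, we have $F(A_*)\le\ell_*+C/\log n$. On $\mathcal E$, optimality of $\hat A$ gives
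$$F(\hat A)\le\hat F(\hat A)+\Gamma\le\hat F(A_*)+\lambda|z_*|+\Gamma\le\ell_*+\frac C{\log n}+\lambda|z_*|+2\Gamma .$$
Combine this with (11) and take expectations. The complement of $\mathcal E$ contributes at most $1/n$.

**Part (b).** Let $\tau=\ln(1/\lambda)$. Let $Z_{ij}=\tau(2Y_{ij}-1)$ on $\Omega$ and $Z_{ij}=0$ elsewhere. On $\mathcal E$,
$$\hat F(Z)\le2\lambda,\qquad\|Z\|_*\le\tau\sqrt{2q}\,n^{3/2}.$$
Comparing $\hat A$ with $Z$ in (3) gives $\beta\le2/\sqrt n+\tau\sqrt{2q}$. Substituting into (11) completes the proof. ∎

## 5 Conclusion

Low rank alone does not justify nuclear norm regularization in link prediction. At rank $n^{o(1)}$, any fixed gain in a convex loss can already cost as much nuclear norm as fitting an arbitrary graph, up to a constant factor.

The threshold $n^{3/2}$ is tight, but we have not determined the smallest rank at which it is reached. That rank lies between $\Omega(\log n)$ and $\exp(O(\sqrt{\log n}\,(\log\log n)^{5/2}))$. We also leave open whether some other polynomial-time method can learn every graph of sign-rank $k$, to a fixed accuracy, from $n\cdot\mathrm{poly}(k,\log n)$ random entries.
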